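# Collision-Free Robot Scheduling within a Constant Factor on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Robot Scheduling, $k$ robots start on given vertices of a graph and must complete tasks of given durations, located on distinct vertices, as early as possible and without colliding. Adamson, Flaherty, Potapov and Spirakis gave a $k$-approximation for path graphs and conjectured that this case can be solved exactly in polynomial time. We give a deterministic polynomial-time $48$-approximation for every graph, every number of robots and arbitrary durations. Unless P = NP, general graphs admit no approximation scheme. For path graphs we give a $2$-approximation for any number of robots, and a polynomial-time approximation scheme for each fixed $k$. We also show that the problem on paths is NP-hard for each fixed $k\ge2$, and strongly NP-hard when $k$ is part of the input. The conjecture is therefore false unless P = NP.

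## 1. Introduction

Mobile robots that share a laboratory must divide the work between them and keep out of each other's way. Adamson, Flaherty, Potapov and Spirakis [1] formalised this as $k$-Robot Scheduling. They proved NP-hardness on stars and planar graphs, and gave exact algorithms for tasks of equal duration on paths, cycles and tadpoles. For arbitrary durations they obtained a $k$-approximation on paths and cycles, and conjectured that paths admit an exact polynomial-time algorithm. A later paper [2] evaluates the path algorithm experimentally and proves hardness on grid graphs. We know of no earlier ratio that is independent of $k$ for arbitrary durations, even on paths.

More is known when collisions are ignored. Even et al. [4] approximate min-max rooted tree cover within a constant factor by cutting a spanning forest into pieces and matching the pieces to roots. On paths, Karuno and Nagamochi [7] give a $2$-approximation for vehicles with handling times. Such guarantees do not transfer directly, since collisions can increase the optimum by a factor of $\Omega(k)$ (Example 1). When interchangeable robots only have to reach a set of targets, collisions can be handled by a flow in a time-expanded network, as shown by Yu and LaValle [15]. Our main algorithm combines the ideas of [4] and [15] with the iterative relaxation method of Király, Lau and Singh [8].

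On paths, the closest problem is the scheduling of quay cranes that cannot cross. That problem is NP-hard [10], and strongly so [12]. In the model without travel times, giving each crane a contiguous block of work is a $2$-approximation [9]. Our hardness result and $2$-approximation for paths are counterparts of these results for robots that have starting vertices and take time to move.

**Our Contributions.** Our main result, Theorem 4, extends approximation from paths and cycles to all graphs, and replaces the ratio $k$ by an absolute constant. The main new step is to choose a forest covering the tasks *together with* an uncongested flow that carries robots to it. We then cut the forest into vertex-disjoint pieces. Once the robots in a piece have spread out, they compete for only one vertex. Table 1 summarises our results.

Section 2 gives definitions and the known results we use. Section 3 contains the hardness results, Section 4 the algorithms for paths, and Section 5 the algorithm for general graphs. Section 5 is independent of Sections 3 and 4.

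| Setting | Result in [1] | This paper |
|---|---|---|
| General graphs, $k$ in the input | NP-hard | $48$-approximation (Theorem 4) |
| General graphs, $k=1$ | NP-hard | No PTAS unless P = NP (Observation 2) |
| Paths, $k$ in the input | $k$-approximation | $2$-approximation (Theorem 2), strongly NP-hard (Theorem 1) |
| Paths, fixed $k\ge2$ | $k$-approximation | PTAS (Theorem 3), NP-hard (Theorem 1) |

*Table 1: Results for tasks of arbitrary duration on distinct vertices. PTAS stands for polynomial-time approximation scheme.*

## 2. Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ vertices, and let $[i,j]=\{i,\dots,j\}$. Robots $R_1,\dots,R_k$ start on distinct vertices $sv_1,\dots,sv_k$, which form the set $S$. A *task* consists of a vertex and a positive integer duration, written in binary. As in the path algorithms of [1], tasks lie on distinct vertices. We write $d(v)$ for the duration of the task on $v$, with $d(v)=0$ if there is none, and $d_{\max}$ for the largest duration. Functions on vertices are extended to sets by summation.

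A *schedule* tells a robot, for each timestep, either to move along an edge or to wait. A run of waiting steps is encoded by its length. A set of schedules, one for each robot, is *collision-free* if no two robots occupy the same vertex at the same time or traverse the same edge in the same timestep. It is *task-completing* if, for each task vertex $v$, some robot waits on $v$ for $d(v)$ consecutive timesteps. We call a set with both properties a *solution*. Its *time span* is the length of its longest schedule. A robot that has finished stays on its last vertex.

**Problem 1** ($k$-Robot Scheduling [1])**.** Given $G$, the starting vertices and the tasks, find a solution of minimum time span.

We denote this minimum by $\mathrm{OPT}$. We assume that there is at least one task, and that each component containing a task contains a robot.

**Example 1.** Take a star with $2k$ leaves, with robots on $k$ of them and unit tasks on the others. If collisions are ignored, three timesteps suffice. In a solution, at most one robot leaves the centre in each timestep, so $\mathrm{OPT}\ge k$.

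**Observation 1.** *Suppose that a polynomial-time procedure, given an integer $L\ge1$, either fails or returns a solution of time span at most $cL$, and that it never fails when $L\ge\mathrm{OPT}$. Then there is a polynomial-time $c$-approximation.*

*Proof.* Letting each robot tour its own tree in a breadth-first forest grown from $S$ shows that $\mathrm{OPT}\le2n+d(V)$. Regard $L=0$ as a failure. Binary search finds an $L$ such that the procedure succeeds on $L$ and fails on $L-1$. Then $L\le\mathrm{OPT}$. ∎

### 2.1. Problems and results used in the proofs

**Bin Packing.** The input consists of positive integers $a_1,\dots,a_r$, $B$ and $k$. The question is whether the $a_j$ can be split into $k$ groups, each of sum at most $B$. This is NP-hard for every fixed $k\ge2$, and strongly NP-hard when $k$ is part of the input [5].

**$(1,2)$-TSP.** The travelling salesman problem with all distances in $\{1,2\}$ has no PTAS unless P = NP [3, 13].

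**Rounding assignments.** Suppose that jobs of size at most $s$, each allowed on a given set of machines, can be assigned fractionally within given machine capacities. Then an integral assignment to allowed machines that exceeds each capacity by at most $s$ can be found in polynomial time [11].

**Spanning trees.** The spanning tree polytope of a connected multigraph consists of the vectors $x\ge0$ with $x(A)\le\operatorname{rank}(A)$ for every edge set $A$, with equality for the set of all edges. Here $\operatorname{rank}(A)$ is the largest size of a forest in $A$. The polytope has a polynomial-time separation oracle, so we can find an extreme solution of a linear program consisting of these and polynomially many other constraints [6]. By standard uncrossing, the rank constraints that are tight at a point are spanned by those of a chain of tight sets (see [8]).

## 3. Hardness Results

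In this section we show that approximation is needed already on paths, and that on general graphs the ratio cannot be arbitrarily close to one. We identify the vertices of a path with $1,\dots,n$ from left to right.

**Theorem 1.** *On path graphs, $k$-Robot Scheduling is NP-hard for every fixed $k\ge2$, and strongly NP-hard when $k$ is part of the input.*

*Proof.* Given a Bin Packing instance, let $M=k+r+1$ and take a path on $2k+r$ vertices. For $i\in[1,k]$, robot $R_i$ starts on vertex $i$, and there are two *outer* tasks
$$d(i)=2(k+1-i)BM,\qquad d(k+r+i)=2iBM.$$
For $j\in[1,r]$ there is an *inner* task $d(k+j)=a_jM$. We claim that a packing exists if and only if $\mathrm{OPT}\le L:=(2k+3)BM+M-1$.

Given a packing, let $R_i$ complete the task on vertex $i$. It then travels to $k+r+i$, completing the inner tasks of group $i$ on the way, and completes the task there. The journey takes at most $BM+M-1<2BM$ timesteps. The robots depart in the order $R_k,\dots,R_1$, at intervals of $2BM$. Hence, while $R_i$ travels, the robots of higher index are at their destinations and those of lower index have not moved. There is no collision, and every robot finishes by time $L$.

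Conversely, take a solution of time span at most $L$, and assign each task to one robot that completes it. The work of each robot is a multiple of $M$, so it is at most $(2k+3)BM$. Its outer work is a multiple of $2BM$, so that is at most $2(k+1)BM$. The total outer work is $2k(k+1)BM$, so every robot has exactly $2(k+1)BM$ of it. Each robot therefore has at most $BM$ inner work, which gives a packing.

All durations are polynomial in $k$, $r$, $B$ and the $a_j$, so strong hardness is preserved. ∎

**Observation 2.** *Unless P = NP, there is no PTAS on general graphs, even for one robot and unit durations.*

*Proof.* Take a $(1,2)$-TSP instance with $r$ cities and optimum $\tau\ge r$. Join the cities at distance one, put a unit task on each city, and start the robot on a new vertex adjacent to all cities. Distances between cities are preserved, and $\mathrm{OPT}\le r+\tau$. The order of the tasks in a $(1+\varepsilon)$-approximate solution gives a tour of length at most $(1+\varepsilon)(r+\tau)-r+1\le(1+2\varepsilon+1/r)\tau$. Instances with $r<1/\varepsilon$ can be solved by enumeration, so this would give a PTAS for $(1,2)$-TSP. ∎

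## 4. Algorithmic Results for Path Graphs

Section 4.1 gives the $2$-approximation. Section 4.2 applies the same two lemmas over several rounds to obtain a PTAS for fixed $k$.

Number the robots from left to right. They keep this order in any solution. The *range* of $R_i$ over a period of time is the interval $[l_i,r_i]$ of vertices it visits. Since $R_i$ is always strictly left of $R_{i+1}$, the ranges over any common period satisfy
$$l_1<\dots<l_k,\qquad r_1<\dots<r_k.\tag{1}$$
For an interval $I$, let $\tau(a,I,b)$ be the length of a shortest walk from $a$ to $b$ that visits all of $I$. Let $\tau(a,I)$ be the same quantity with a free endpoint, so that $\tau(a,[u,c])=c-u+\min(|a-u|,|a-c|)$. Neither quantity increases when $I$ shrinks.

### 4.1. Any Number of Robots

**The Territory Algorithm.** This is a variant of the partition algorithm of [1]. By *territories* we mean non-empty disjoint intervals $I_1,\dots,I_k$, ordered from left to right, that together contain every task. The algorithm chooses territories minimising $\max_i(\tau(sv_i,I_i)+d(I_i))$, and lets $R_i$ complete the tasks in $I_i$.

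Let $D[i,c]$ be the best value for $i$ territories that lie in $[1,c]$ and contain all its tasks. Set $D[0,c]=0$ if $d([1,c])=0$, and $D[0,c]=\infty$ otherwise. Set $D[i,0]=\infty$ for $i\ge1$. Every other entry is
$$\min_{u\in[1,c]}\max\big(D[i-1,u-1],\ \tau(sv_i,[u,c])+d([u,c])\big),$$
or $D[i,c-1]$ if $d(c)=0$ and that value is smaller. With prefix sums, computing $D[k,n]$ takes $O(kn^2)$ arithmetic operations.

**Lemma 1.** *Let $I_1,\dots,I_k$ be territories, and let $a_1<\dots<a_k$ and $b_1<\dots<b_k$ be vertices. Suppose that $\tau(a_i,I_i,b_i)+d(I_i)\le H$ for all $i$. Then there are collision-free schedules of length $H$ in which $R_i$ goes from $a_i$ to $b_i$, completes the tasks in $I_i$, and stays in the smallest interval containing $a_i$, $I_i$ and $b_i$. The same holds with free endpoints and $\tau(a_i,I_i)$.*

*Proof.* A shortest walk for $R_i$ consists of a direct approach to $I_i$, a part inside $I_i$, and a direct exit to $b_i$. Any of these may be empty. Insert the tasks and all idle time into the middle part, and let $x_i(t)$ be the position of $R_i$ at time $t$.

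If $x_i(t)>\max I_i$, then $R_i$ is on its approach or exit, so $x_i(t)$ equals $a_i-t$ or $b_i-(H-t)$. Both values are less than $x_{i+1}(t)$, because $x_{i+1}(t)\ge\max(a_{i+1}-t,\ b_{i+1}-(H-t))$. The case $x_{i+1}(t)<\min I_{i+1}$ is symmetric. In the remaining case, $x_i(t)\le\max I_i<\min I_{i+1}\le x_{i+1}(t)$.

The order is therefore strict at all times, which excludes both kinds of collision. With free endpoints, omit the exits. ∎

**Lemma 2.** *Let the intervals $[l_i,r_i]$ satisfy (1). Suppose that every task has duration at most $p$ and is assigned to a robot whose interval contains it. Let $W_i$ be the total duration assigned to $R_i$. Then we can find, in polynomial time, territories with $I_i\subseteq[l_i,r_i]$ and $d(I_i)\le W_i+p$.*

*Proof.* Let $c_0=0$. For $i=1,\dots,k$, let $u_i=\max(l_i,c_{i-1}+1)$ and $I_i=[u_i,c_i]$, where $c_i\in[u_i,r_i]$ is the largest value with $d(I_i)\le W_i+p$. Such a value exists because $c_{i-1}<r_i$ and $d(u_i)\le p$.

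It remains to show that no task is missed. Let $A_i(z)$ be the total duration of the tasks in $[1,z]$ assigned to $R_{i+1},\dots,R_k$. We prove by induction that
$$d([c_i+1,z])\le A_i(z)\quad\text{for all }z.\tag{2}$$
For $i=0$ this is an equality. If $c_i=r_i$, every task right of $c_i$ is assigned to a robot of index greater than $i$, so (2) holds. Otherwise, maximality gives $d(I_i)>W_i$, and for $z>c_i$,
$$d([c_i+1,z])\le A_{i-1}(z)-d(I_i)\le A_{i-1}(z)-W_i\le A_i(z).$$

Since $A_{i-1}(l_i-1)=0$, inequality (2) shows that no task lies strictly between $c_{i-1}$ and $u_i$. Since $A_k=0$, no task lies right of $c_k$. ∎

**Theorem 2.** *On a path graph with any number $k$ of robots, the Territory Algorithm uses $O(kn^2)$ arithmetic operations and returns a solution of time span at most $\mathrm{OPT}+d_{\max}\le2\,\mathrm{OPT}$.*

*Proof.* In an optimal solution, let $[l_i,r_i]$ be the range of $R_i$ and let $W_i$ be its work. Then $\tau(sv_i,[l_i,r_i])+W_i\le\mathrm{OPT}$. Lemma 2 with $p=d_{\max}$ gives $D[k,n]\le\mathrm{OPT}+d_{\max}$, and Lemma 1 gives a solution of time span $D[k,n]$. Finally, $d_{\max}\le\mathrm{OPT}$. ∎

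### 4.2. A Fixed Number of Robots

**The Round Algorithm.** Fix an integer $q\ge2$, let $Q=q^{3kq}$, and let $L$ be given as in Observation 1. If $d(V)>kL$, fail. If $L<Q$, try all of the at most $3^{kL}$ sets of schedules of length $L$.

Otherwise we separate the durations by a standard pigeonhole argument (see [14]). Let $s_0=\lfloor L/Q\rfloor$. For some $s=q^{3j}s_0$ with $j\in[0,kq-1]$, the tasks with durations in $(s,q^3s]$ have total duration at most $L/q$. Call these tasks *medium*, and temporarily set their durations to $1$. Every task is now *short*, with duration at most $s$, or *long*, with duration greater than $q^3s$.

Let $\ell=qs$ and $\rho=\lceil L/\ell\rceil$. Then $\ell\le L/q^2$ and $\rho\le2Q$.

A *plan* specifies, for each robot $R_i$ and round $j\in[1,\rho]$, an end vertex $a_i^j$ and an interval $J_i^j$ containing $a_i^{j-1}$ and $a_i^j$. Here $a_i^0=sv_i$. In each round, the end vertices must increase strictly with $i$ and the intervals must satisfy (1). The *capacity* of the pair $(i,j)$ is $\ell-\tau(a_i^{j-1},J_i^j,a_i^j)$. A plan is *valid* if all capacities are non-negative and:

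1. for each long task, on vertex $v$, some robot has interval $\{v\}$ in at least $d(v)/\ell-2$ consecutive rounds;
2. the short tasks can be fractionally assigned, within the capacities, to pairs whose intervals contain them.

The algorithm tests every plan and fails if none is valid. Otherwise it converts a valid plan into a solution, as in the following proof.

**Theorem 3.** *For every fixed $k$ and $\varepsilon>0$, $k$-Robot Scheduling on path graphs has a polynomial-time $(1+\varepsilon)$-approximation.*

*Proof.* There are at most $n^{3k\rho}$ plans, and each can be tested by linear programming. If $L\ge\mathrm{OPT}$, pad an optimal solution with waiting and cut it into $\rho$ rounds of $\ell$ timesteps. Its ranges and end vertices form a plan. Condition 1 holds because $d(v)$ consecutive timesteps contain at least $d(v)/\ell-2$ whole rounds. The timesteps spent on short tasks give the assignment in condition 2.

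Now take any valid plan. Round the assignment of short tasks as in Section 2.1, exceeding each capacity by at most $s$. In each round, apply Lemma 2 with $p=s$ to the tasks assigned to that round. Then apply Lemma 1 with $H=\ell+2s$. Concatenating the rounds gives collision-free schedules that complete every short task.

A robot with interval $\{v\}$ stays on $v$ for the whole round. For a long task on $v$, some robot therefore waits there for at least
$$\Big(\frac{d(v)}{\ell}-2\Big)(\ell+2s)=d(v)+\frac{2d(v)}{q}-2(q+2)s\ge d(v)$$
consecutive timesteps, where we use $d(v)>q^3s\ge q(q+2)s$.

Finally, whenever a robot begins a medium task, stop all robots for long enough to restore its duration. This causes no collision and interrupts no task. The time span is at most
$$(L+\ell)(1+2/q)+L/q\le(1+4/q)L.$$
Choose $q\ge4/\varepsilon$ and apply Observation 1. ∎

## 5. Algorithmic Results for General Graphs

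Fix an integer $L\ge1$ as in Observation 1, and let $N=\min(L,n)$. In Section 5.1 we find a forest that covers the tasks and can be supplied with robots. In Section 5.2 we turn it into a solution of time span at most $48L$.

We first relax the rules of movement. In a *relaxed solution*, a robot may be deleted between timesteps, and two robots may exchange places along an edge. The robots still present must always occupy distinct vertices. Removing exchanges is a known device (see [2, Lemma 6]), and the next lemma also handles deletions.

**Lemma 3.** *A relaxed solution can be converted into a solution with no larger time span, in time polynomial in its encoding length and the size of the instance.*

*Proof.* Call the robots of the relaxed solution *virtual*. We move the real robots so that every vertex holding a virtual robot also holds a real one. Deletions preserve this property.

In one timestep, the virtual moves form vertex-disjoint directed paths and cycles, none of which contains a waiting virtual robot. For each such path $u_0,\dots,u_r$, the vertices $u_0,\dots,u_{r-1}$ hold real robots. If $u_r$ holds no real robot, advance these robots one step along the path. All other real robots wait.

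These moves are collision-free. Afterwards, all cycle vertices, and all path vertices except possibly the first, hold real robots. The first vertex of a path no longer holds a virtual robot, so the property is preserved. Whenever a virtual robot waits, so does the real robot on its vertex. Hence every task is completed. Only timesteps containing a move need to be processed. ∎

### 5.1. Finding a Forest

A *route* is a simple path with at most $L$ edges, possibly none. A *supply* $f$ assigns non-negative weights to routes that start in $S$. Its *load vector* $\lambda(f)$ has three coordinates for each vertex $v$:

- the *start load*, which is the weight of the routes starting at $v$;
- the *end load*, which is the weight of the routes ending at $v$;
- the *inner load*, which is the weight of the routes with $v$ as an inner vertex, divided by $L$.

A route of unit weight contributes at most $3$ to the sum of all coordinates.

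Call the starting vertices and task vertices *terminals*. Define a multigraph $K$ with one node representing all of $S$, and one node for each task vertex outside $S$. It has one edge for each route that joins terminals represented by different nodes. For a vector $x$ on these edges, let $y_x(v)=\sum_P x_P\deg_P(v)$, where $\deg_P(v)\in\{0,1,2\}$ is the degree of $v$ in the route $P$.

We seek a vector $x$ and a supply $f$ such that:

- **(L1)** $x$ lies in the spanning tree polytope of $K$;
- **(L2)** the end load of $f$ at each vertex $v$ is at least $d(v)+y_x(v)$;
- **(L3)** every coordinate of $\lambda(f)$ is at most $2L$.

**Lemma 4.** *If $L\ge\mathrm{OPT}$, then (L1)–(L3) are feasible. In polynomial time we can decide feasibility and, if the system is feasible, find $x$ and $f$ with supports of polynomial size.*

*Proof.* Pad an optimal solution to $L$ timesteps. Credit each task vertex outside $S$ to the first robot that reaches it. Let $u_1,\dots,u_r$ be the vertices credited to $R_i$, in order of arrival, and let $u_0=sv_i$. The walk of $R_i$ between its first visits to $u_{j-1}$ and $u_j$ contains a route joining them. Over all robots, these routes form a spanning tree of $K$. Let $x$ be its indicator vector. The routes come from disjoint sets of moves, so $y_x(v)$ is at most the number of moves into or out of $v$.

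For each robot $R_i$ and each timestep, let $u$ and $u'$ be its positions before and after the step, possibly equal. Add weight one to a route from $sv_i$ to $u$, and weight one to a route from $sv_i$ to $u'$. Choose both within the walk of $R_i$. This defines $f$.

Every wait on $v$ and every move into or out of $v$ contributes at least one to the end load at $v$. This gives (L2).

Each robot contributes total weight $2L$, which bounds the start loads. At most one robot begins a given timestep on $v$, and at most one ends it there, so the end loads are at most $2L$. If $v$ is an inner vertex of a route of $R_i$, then $R_i$ occupies $v$ at some time in $[1,L]$. At most $L$ robots do so, and the inner load is at most $L\cdot2L/L=2L$. This gives (L3).

To solve the system, replace routes by walks with at most $N$ edges, counting degrees and inner visits with multiplicity. For each pair of endpoints, represent the weighted walks by a flow in a layered graph on $V\times[0,N]$. Use separate flows for $x$ and $f$. Conditions (L2) and (L3) are linear in these flows. Condition (L1) says that the total flows between pairs of nodes lie in the spanning tree polytope of the complete graph on the nodes of $K$.

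This program can be solved in polynomial time. Decompose its flows into polynomially many walks, and shortcut each walk to a route. Shortcutting preserves endpoints and does not increase degrees or inner loads, so (L1)–(L3) hold. ∎

The next lemma is the argument of Király, Lau and Singh [8] with weighted constraints. We include the proof for completeness.

**Lemma 5.** *Let $x$ lie in the spanning tree polytope of a multigraph. Suppose that each edge $e$ has a non-negative rational vector $a_e$ whose coordinates sum to at most $\Delta>0$. In polynomial time we can find a spanning tree $Z$ such that $\sum_{e\in Z}a_e$ exceeds $\sum_e x_ea_e$ by at most $\Delta$ in every coordinate.*

*Proof.* Start with $Z=\emptyset$, with $b=\sum_e x_ea_e$, and with all coordinates active. While edges remain, take an extreme point $z$ of the current spanning tree polytope subject to $\sum_e z_ea_{e,j}\le b_j$ for each active $j$. Apply one of the following steps:

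- If $z_e=0$, delete $e$.
- If $z_e=1$, add $e$ to $Z$, contract it, and subtract $a_e$ from $b$.
- If an active $j$ has $\sum_e(1-z_e)a_{e,j}\le\Delta$, deactivate $j$.

Each step preserves feasibility. When $j$ is deactivated, even taking all remaining edges would exceed $b_j$ by at most $\Delta$. It therefore suffices to show that some step always applies.

Suppose that none does. Let the current multigraph have $m$ edges and rank $r$. Every $z_e$ lies strictly between $0$ and $1$, so $r=\sum_e z_e<m$. Also,
$$\sum_j\sum_e(1-z_e)a_{e,j}\le\Delta(m-r).$$
Each active coordinate contributes more than $\Delta$ to the left side, so fewer than $m-r$ coordinates are active.

The tight rank constraints are spanned by a chain of non-empty tight sets. Since $z>0$, the ranks of these sets are distinct integers in $[1,r]$, so the chain has at most $r$ members. Fewer than $m$ linearly independent constraints are thus tight at $z$. This contradicts the choice of $z$ as an extreme point. ∎

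**Lemma 6.** *From the output of Lemma 4 we can compute, in polynomial time, a forest $F$ in $G$ and a supply $g$ such that:*

1. *$F$ contains every terminal, and each of its trees contains exactly one vertex of $S$;*
2. *the end load of $g$ at each vertex $v$ equals $w(v):=d(v)+\deg_F(v)$;*
3. *every coordinate of $\lambda(g)$ is at most $8L$. In particular, $w(v)\le8L$.*

*Proof.* Discard the edges of $K$ with $x_P=0$. For each vertex $v$ of positive end load, restrict $f$ to the routes ending at $v$ and scale it to total weight one. Call this supply $f_v$, and let $\pi_v=\lambda(f_v)$. The coordinates of $\pi_v$ sum to at most $3$. By (L2), $\pi_v$ is defined for every task vertex and every vertex on a remaining edge of $K$. The sums below run over the vertices where it is defined.

For each remaining edge $P$, let $a_P=\sum_v\deg_P(v)\pi_v$. The degrees in $P$ sum to at most $2L$, so the coordinates of $a_P$ sum to at most $6L$. By (L2), in every coordinate,
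$$\sum_v d(v)\pi_v+\sum_Px_Pa_P=\sum_v\big(d(v)+y_x(v)\big)\pi_v\le\lambda(f).$$
By (L3) and Lemma 5, we obtain a spanning tree $Z$ of $K$ such that every coordinate of
$$\sum_v\Big(d(v)+\sum_{P\in Z}\deg_P(v)\Big)\pi_v$$
is at most $2L+6L=8L$.

The routes in $Z$, together with the vertices of $S$, form a subgraph in which every vertex is connected to $S$. Let $F$ be a breadth-first forest of this subgraph, grown from $S$. Then property 1 holds, and $\deg_F(v)\le\sum_{P\in Z}\deg_P(v)$. The supply $g=\sum_v w(v)f_v$ has properties 2 and 3. ∎

### 5.2. From the Forest to a Solution

**The Forest Algorithm.** If (L1)–(L3) are infeasible, fail. Otherwise compute $F$, $w$ and $g$ by Lemma 6, and root each tree at its starting vertex. We call $w$ the *weight*.

While possible, choose a lowest vertex $h$ whose remaining subtree has weight at least $10L$, and remove that subtree. Call the removed subtree a *bush* with *hub* $h$. The subtrees at the children of $h$ are its *branches*, and these children are their *tops*. The weights $w(v)$ stay fixed throughout.

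The bushes are vertex-disjoint, and every branch has weight less than $10L$. What remains of each tree is either empty or a subtree that contains the root and has weight less than $10L$. For a bush $B$, let
$$q_B=\lfloor w(B)/(10L)\rfloor\ge1.$$

The algorithm builds a relaxed solution in three consecutive phases, and then applies Lemma 3.

1. Each robot whose starting vertex has not been removed completes the tasks in its remaining subtree and returns to its start. The other robots wait.
2. Exactly $q_B$ robots are moved into each bush $B$, and all other robots are deleted.
3. The robots in each bush complete its tasks without leaving it.

**Lemma 7.** *Phase 2 can be carried out in $5N\le5L$ timesteps under the relaxed rules, and its moves can be computed in polynomial time.*

*Proof.* We first describe a fractional movement. Give each route $P$ the mass $g(P)/(10L)$. By Lemma 6, the mass starting at any vertex is at most $4/5$, and so is the mass ending there. The mass having a given vertex as an inner vertex is at most $4L/5$. It is also at most the total mass, which is at most $4k/5\le4n/5$. Hence it is at most $4N/5$.

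Split the mass of each route into $4N$ equal parts, indexed by $j\in[0,4N-1]$. Part $j$ stays at the start until time $j$, follows the route without stopping, and then stays at the end. Routes have at most $N$ edges, so all parts arrive by time $5N$.

Fix a vertex $v$ and a time $t$, and let $\phi$ be the fraction of indices with $j\ge t$. The mass on $v$ at time $t$ is of three kinds:

- Parts with $j\ge t$ are at their starts, and contribute at most $4\phi/5$.
- Parts with $j<t$ that are at their ends contribute at most $4(1-\phi)/5$.
- Each route with inner vertex $v$ has at most one part on $v$. These parts contribute at most $(4N/5)/(4N)=1/5$.

The total is at most $1$.

Now form the time-expanded network. It has a node $(v,t)$ of capacity one for each $v\in V$ and $t\in[0,5N]$. There is an arc from $(u,t)$ to $(v,t+1)$ whenever $u=v$ or $uv\in E$. Join a source to $(v,0)$ for each $v\in S$. For each bush $B$, join the nodes $(v,5N)$ with $v\in B$ to a new node, and join that node to the sink by an arc of capacity $q_B$.

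The fractional movement brings mass $w(B)/(10L)\ge q_B$ to each bush $B$. Discarding the surplus gives a feasible flow that saturates every arc into the sink. All capacities are integers, so an integral maximum flow also saturates these arcs. This flow consists of node-disjoint paths from distinct starting vertices. Delete the unused robots and let the others follow these paths. The network has polynomial size because $N\le n$. ∎

**Lemma 8.** *Suppose that a bush $B$ contains exactly $q_B$ robots, on arbitrary distinct vertices. They can complete all tasks of $B$ in at most $33L$ timesteps, without colliding or leaving $B$.*

*Proof.* Write $q=q_B$, let $h$ be the hub, and let $b$ be the number of branches. The hub and each branch have weight less than $10L$. Hence $w(B)<10L(b+1)$, and so $q\le b$.

Counting the edges inside a branch $A$ and its edge to the hub gives
$$w(A)\ge d(A)+2|A|-1.$$
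Thus $|A|\le5L$. Moreover, a robot that is alone anywhere in $A$ can complete its tasks and finish at its top in at most $d(A)+2(|A|-1)\le w(A)-1$ timesteps.

*Spreading the robots.* Define depth as distance from $h$ within $B$. In each occupied branch, one deepest robot stays where it is. Give every other robot, including any robot on $h$, its own empty branch. This is possible because $q\le b$.

Number these moving robots $0,1,\dots$ so that their depths satisfy $\delta_0\le\delta_1\le\cdots$. Robot $j$ waits for $j$ timesteps, walks to $h$, and then steps to the top of its new branch. Until it leaves $h$, its depth at time $t$ is $\delta_j-\max(0,t-j)$.

Let $j<j'$. Up to time $j$, both robots are on their initial vertices. After that, robot $j$ is strictly shallower than robot $j'$ until it enters its new branch, which no other robot visits. A moving robot also cannot meet the stationary robot of its old branch, as that robot is a deepest one. All moves lead towards $h$ or into an empty branch, so no two robots exchange places. After at most $q+5L$ timesteps, the robots lie in distinct branches.

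*Assigning the branches.* Give each robot the branch it now occupies. Assign the other $b-q$ branches one at a time, each to a robot whose assigned weight is currently smallest. A robot that gets no further branch has assigned weight less than $10L$. Otherwise, let $a<10L$ be the weight of its last branch. Its assigned weight is then at most
$$\frac{w(B)-a}{q}+a<\frac{q+1}{q}\,10L+\Big(1-\frac1q\Big)10L=20L.$$

*Completing the tasks.* Each robot handles its branches in turn, finishing each at its top. If it has another branch to handle, it joins a queue for the hub. In every timestep in which the queue is non-empty, one queued robot moves to $h$. That robot moves to the top of its next branch in the following timestep. Each branch is now used by only one robot, so there is no collision.

There are $b-q$ moves onto the hub in this stage. Each robot therefore spends at most $b-q$ timesteps in the queue, including its own moves onto $h$. Apart from this, it spends at most $w(A)-1$ timesteps in each of its branches $A$, and one timestep entering each branch after the first. All branches are thus finished within $20L-1+b-q$ timesteps.

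Finally, one robot steps onto $h$ and waits for $d(h)$ timesteps. The total time is at most
$$(q+5L)+(20L-1+b-q)+(1+d(h))=25L+b+d(h).$$
Since $b+d(h)\le w(h)\le8L$, this is at most $33L$. ∎

**Theorem 4.** *$k$-Robot Scheduling has a deterministic polynomial-time $48$-approximation on arbitrary graphs, with arbitrary task durations and with $k$ part of the input.*

*Proof.* By Lemma 4, the Forest Algorithm does not fail when $L\ge\mathrm{OPT}$. Suppose that it does not fail for a given $L$.

In phase 1, the remaining subtrees are disjoint from each other and from the bushes, and the waiting robots lie in bushes. There is therefore no collision. A closed tour of a remaining subtree, including its tasks, takes at most the weight of that subtree, which is less than $10L$.

Phase 2 takes at most $5L$ timesteps by Lemma 7. The bushes are vertex-disjoint, so Lemma 8 applies to all of them at once, and phase 3 takes at most $33L$ timesteps. Every task lies in a remaining subtree or in a bush. We obtain a relaxed solution of time span at most $10L+5L+33L=48L$.

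This relaxed solution contains $O(kn)$ moves. Their times can be computed by advancing from one move or task completion to the next, which takes polynomial time even for binary durations. Lemma 3 converts it into a solution, and Observation 1 completes the proof. ∎

**Remark 1.** Theorem 4 also holds when several tasks share a vertex and must be performed one at a time. Let $d(v)$ be their total duration. Lemma 4 uses only that an optimal solution contains at least $d(v)$ waiting steps on $v$. In the solution we return, one robot stays on $v$ long enough to complete all its tasks.

## 6. Conclusion

We have shown that $k$-Robot Scheduling can be approximated within a factor that depends on neither the graph, the number of robots nor the durations. On paths the problem is NP-hard already for two robots, but it has a $2$-approximation for every $k$ and a PTAS for fixed $k$.

Three questions remain open. The first is the best constant for general graphs, as we have not optimised the value $48$. The second is whether paths admit a PTAS when $k$ is part of the input. Theorem 3 does not give one, because its number of rounds grows with $k$. The third is whether paths admit a pseudo-polynomial exact algorithm for each fixed $k$.
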